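# Two Spare Messages: The Optimal High-SNR Error Decay in Distributed Time-Delay Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum encoding lets one sensor find its time delay relative to another from a short message. For a fixed message size, however, its error probability does not vanish with the noise. We ask how fast the error probability of the *best* scheme decays with the signal-to-noise ratio (SNR). The signal and the noise are white and Gaussian, the delay is uniform over $D\ge2$ consecutive integers, and the observation window is unrestricted. One message is sent, from an alphabet of size $M$. For fixed $D$ and $M$, we show that the optimal error probability is of order $\mathrm{SNR}^{-1/2}$ if $M=D$, is of order $\mathrm{SNR}^{-1}$ if $M=D+1$, and equals $\exp(-\mathrm{SNR}^{1/2+o(1)})$ for every $M\ge D+2$. In the last case our bounds on the exponent differ by a factor of order $\log\mathrm{SNR}$, and our scheme needs no knowledge of the SNR. The converse bounds are topological and hold for all encoders and decoders.

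## 1. Introduction

Two sensors that receive a common signal can find their relative delay by cross-correlation, provided that one of them can forward its recording. For links that carry only $k$ bits, Weiss, Kochman and Wornell [1] proposed extremum encoding, which builds on a correlation estimator of Hadar and Shayevitz [2]. The first sensor reports the position of the largest of $2^k$ samples, and the second looks for a peak nearby. At a fixed SNR, the error probability decays exponentially in $k$.

A remark in [1] points out that this scheme errs even without noise, because the decoder may see a larger sample just outside the encoder's window. A system with a fixed message size therefore has an error floor. How much of this is the fault of the scheme, and how much is forced by the short message? A receiver that knew the waveform would have an error probability exponentially small in the SNR, and one might expect a few well-chosen bits to restore this behavior. We show that no fixed number of bits does. We also show that the attainable decay is determined by the number of *spare* messages, that is, the alphabet size minus the number of possible delays.

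To our knowledge, this question has not been considered. Later work on extremum encoding develops its analysis [3] and extends it to complex signals [4] and to detection [5, 6]. Converse bounds for arbitrary encoders are known for estimating and testing a correlation coefficient [7, 8]. For noiseless signals, a shift can be recovered from a short message by sending a shift-preserving hash modulo the number of shifts [9].

The closest mathematical results concern colorings of the integers that are computed from i.i.d. labels. Without noise, a good encoder is a sliding-window rule that gives different colors to any $D$ consecutive positions. By results of Holroyd, Schramm and Wilson [10] (see also [11]), the best failure probability is an inverse tower function of the window length, for every fixed number of colors above $D$. These rules are not required to tolerate perturbed labels. With noise, both the rates and the threshold turn out to be different.

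### 1.1. Contributions

We work in the white Gaussian model of [1], with $D$ possible delays, $M$ possible messages and no restriction on the window.

- *A scheme with two spare messages:* For $M=D+2$ we construct one encoder and one decoder whose error probability is at most $Ce^{-c\sqrt{\mathrm{SNR}}}$ at every SNR, with constants depending on $D$.
- *Two spare messages are necessary:* The optimal error probability is $\Theta(\mathrm{SNR}^{-1/2})$ for $M=D$ and $\Theta(\mathrm{SNR}^{-1})$ for $M=D+1$.
- *Further messages help little:* For any fixed $M$, every scheme has error probability at least $\exp(-O(\sqrt{\mathrm{SNR}}\log\mathrm{SNR}))$. For fixed $D$, decay that is exponential in the SNR takes $\Theta(\log\mathrm{SNR})$ bits.

## 2. Problem Formulation

Call a process on $\mathbb Z$ *white* if its samples are i.i.d. $\mathcal N(0,1)$. The encoder observes a white process $x$, and the decoder observes
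$$y[n]=\rho\,x[n-d]+\sigma z[n],\qquad \sigma\triangleq\sqrt{1-\rho^2},\quad 0<\rho<1. \tag{1}$$
Here $z$ is white, $d$ is uniform on $\mathcal D\triangleq\{0,\dots,D-1\}$ with $D\ge2$, and $x,z,d$ are independent. Up to a known shift, the model of [1] is the case $D=2d_m+1$, where $d_m$ is the maximal absolute delay. We put $\mathrm{SNR}\triangleq\rho^2/\sigma^2$, so that $1/\sigma=\sqrt{1+\mathrm{SNR}}$.

A scheme consists of a measurable encoder $f:\mathbb R^{\mathbb Z}\to[M]\triangleq\{1,\dots,M\}$ and a measurable decoder $\hat d(m,y)$. We study
$$\epsilon^*_M\triangleq\inf_{f,\hat d}\ \mathbb P\big(\hat d(f(x),y)\neq d\big).$$
This quantity is nonincreasing in $M$, and randomization does not reduce it. The process $y$ is independent of $d$, and for a given $y$ the decoder has at most $M$ possible outputs. Hence $\epsilon_M^*\ge1-M/D$, and only $M\ge D$ is of interest.

**Notation.** The shift $T$ is defined by $(Tx)[n]=x[n+1]$. White processes $x,x'$ are *$r$-correlated* if the pairs $(x[n],x'[n])$ are i.i.d. and jointly Gaussian with correlation $r$. Thus, given $d$, the processes $x$ and $T^dy$ are $\rho$-correlated. On tuples of any length, $R$ is the cyclic shift $R(a_0,\dots,a_{p-1})=(a_1,\dots,a_{p-1},a_0)$. We write $\omega\triangleq e^{2\pi\mathrm i/D}$ and $t_+\triangleq\max(t,0)$. The letters $c,C$ denote positive constants that depend only on $D$ and may change between appearances.

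For an integer $p\ge2$ we use the taper $w_j\triangleq\sqrt{2/p}\,\sin(\pi j/p)$ for $0\le j\le p$, with $w_j=0$ otherwise. It satisfies
$$\sum_j w_j^2=1,\qquad \sum_jw_jw_{j-1}=\cos\frac\pi p,\qquad \sum_j(w_j-w_{j-1})^2\le\frac{\pi^2}{p^2}. \tag{2}$$

## 3. Two Joint Compression-Estimation Schemes

Both schemes compute a statistic on which a unit delay acts, approximately, as a fixed rotation. The first is for $M\in\{D,D+1\}$.

**Phase Encoding and Estimation:** With $p=\lceil2/\sigma\rceil$, let
$$G(x)\triangleq\sum_jw_j\omega^{-j}x[j],\qquad F(x)\triangleq G(x)+\mathrm i\,G(T^px).$$
The message and the estimate are
$$m=\arg\max_{j\in[M]}\operatorname{Re}\big(e^{-2\pi\mathrm ij/M}F(x)\big),\qquad \hat d=\arg\max_{\ell\in\mathcal D}\operatorname{Re}\big(e^{-2\pi\mathrm im/M}\omega^\ell F(y)\big). \tag{3}$$

The second scheme is for $M=D+2$. Let $\theta_+\triangleq2\pi/D^2$ and $\theta_-\triangleq2\pi(D+1)/D^2$, and define
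$$U\triangleq\operatorname{diag}(e^{\mathrm i\theta_+},e^{\mathrm i\theta_-}),\qquad \mathcal S\triangleq\{v\in\mathbb C^2:1\le|v|\le3\}.$$
The scheme uses the following quantizer, which is constructed in Section 4.1.

**Proposition 1.** *There are $\delta>0$ and a Borel map $\kappa:\mathcal S\to[D+2]$, depending only on $D$, such that $\kappa(v)\ne\kappa(v')$ whenever $|v'-U^\ell v|\le\delta$ for some integer $\ell$ with $0<|\ell|<D$.*

**Two-Clock Encoding:** Let $B\triangleq\lceil24D/\delta\rceil$, and let $\phi$ clip its argument to $[-1,1]$. The encoder forms
$$s_n\triangleq\frac2B\sum_{j=0}^{B-1}\phi(x[n-j]),\qquad a_n^\pm\triangleq(1\pm s_n)_+,\qquad h_n^\pm\triangleq(-1\mp s_n)_+ .$$
The constant $\mu\triangleq\mathbb E h_n^+=\mathbb E h_n^-$ is positive, since $s_n=\pm2$ has positive probability. Put $g_n^\pm\triangleq1-2h_n^\pm/\mu$, which has mean $-1$. The two *clocks* and the *state* are
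$$\tau_n^\pm\triangleq\sup_{t\ge0}\sum_{j=0}^{t-1}g_{n-j}^\pm,\qquad v_n(x)\triangleq\big(a_n^+e^{\mathrm i\theta_+\tau_n^+},\ a_n^-e^{\mathrm i\theta_-\tau_n^-}\big). \tag{4}$$
The clocks are almost surely finite, and $|s_n|\le2$ gives $v_n(x)\in\mathcal S$. The message is $m=\kappa(v_0(x))$.

**Two-Clock Estimation:** The decoder computes $v_0(y)$ by the same rule. It outputs an $\ell\in\mathcal D$ for which $U^\ell v_0(y)$ is closest to the cell $\kappa^{-1}(m)$.

The *version with window $N\ge B$* restricts the supremum in (4) to $t\le N-B+1$, so that each sensor reads $N$ samples. Neither version depends on $\rho$.

### 3.1. Interpretation of the Schemes

The phase scheme cuts the plane into $M$ sectors. With $D$ sectors, it fails when the noise moves $F$ across a boundary, which has probability of order $\sigma$. One spare message leaves an angular margin, so failures occur only when $F$ is close to the origin. This has probability of order $\sigma^2$.

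To do better, we want a rotating statistic that never vanishes. A counter would supply a phase, but it must be reset now and then if two sensors are to agree on its value. An abrupt reset is a threshold decision, and the sensors would disagree about it with probability of order $\sigma$. The clocks in (4) are instead wound back continuously, and only while their amplitude is zero. The two amplitudes never vanish together. A clock that remembers $L$ samples is perturbed by at most about $\sigma L$, and a memory longer than $L$ has probability $O(e^{-cL})$. Taking $L$ of order $1/\sigma$ explains the rate $e^{-c\sqrt{\mathrm{SNR}}}$.

### 3.2. Computational Complexity

The clocks obey Lindley's queueing recursion [12],
$$\tau_n^\pm=(\tau_{n-1}^\pm+g_n^\pm)_+ , \tag{5}$$
and the windowed version starts this recursion from zero. Each sensor therefore needs a constant number of operations per sample and a buffer of $B$ samples. The quantizer is used once. Its existence proof gives no useful value of $\delta$, and we make no claim that the constants are practical.

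## 4. Performance Analysis

**Theorem 1 (Optimal high-SNR error decay).** *Consider model (1) with $D\ge2$ and $\mathrm{SNR}\ge2$. There are $c,C>0$, depending only on $D$, such that*
$$c\,\mathrm{SNR}^{-1/2}\le\epsilon_D^*\le C\,\mathrm{SNR}^{-1/2}, \tag{6}$$
$$c\,\mathrm{SNR}^{-1}\le\epsilon_{D+1}^*\le C\,\mathrm{SNR}^{-1}, \tag{7}$$
*and, for every $M\ge D+2$,*
$$\exp\big(-CM\sqrt{\mathrm{SNR}}\,\log(M\,\mathrm{SNR})\big)\le\epsilon_M^*\le C\exp\big(-c\sqrt{\mathrm{SNR}}\big). \tag{8}$$
*The phase scheme satisfies the upper bounds in (6) and (7), and the two-clock scheme satisfies the one in (8). With window $N$, the two-clock scheme has error probability at most $C(e^{-cN}+e^{-c\sqrt{\mathrm{SNR}}})$.*

All three upper bounds are thus reached with $O(\sqrt{\mathrm{SNR}})$ samples, while the lower bounds allow infinitely many. In the parameters of [1], the theorem has the following consequence.

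**Corollary 1 (Shortest messages).** *Fix $d_m\ge1$, and let $D=2d_m+1$ and $k=\lceil\log_2D\rceil$. With fewer than $k$ bits, every scheme has an error floor. With $k$ bits, the optimal error probability as $\mathrm{SNR}\to\infty$ is $\Theta(1/\mathrm{SNR})$ if $d_m+1$ is a power of two, and is $\exp(-\mathrm{SNR}^{1/2+o(1)})$ otherwise.*

Indeed, $D$ is odd, so $2^k\ge D+1$, with equality exactly when $d_m+1$ is a power of two. For example, nine bits give stretched-exponential decay for $d_m=254$, decay of order $1/\mathrm{SNR}$ for $d_m=255$, and a floor for $d_m=256$.

**Corollary 2 (The price of exponential decay).** *Fix $D\ge2$ and $\lambda>0$, and let $k^*$ be the least $k$ with $\epsilon^*_{2^k}\le e^{-\lambda\,\mathrm{SNR}}$. As $\mathrm{SNR}\to\infty$,*
$$\big(\tfrac12-o(1)\big)\log_2\mathrm{SNR}\le k^*\le\log_2\mathrm{SNR}+O(1).$$

### 4.1. Auxiliary Results

For $n>p\ge2$, let $\mathcal X_{p,n}$ be the space of $p$-tuples of probability vectors on $[n]$ with pairwise disjoint supports. The cyclic shift $R$ defines a free action of $\mathbb Z_p$ on it. We use two classical results.

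**Theorem A (Bárány, Shlosman and Szűcs [13]; see also [14]).** *The space $\mathcal X_{p,n}$ is $(n-p-1)$-connected. In particular, $\mathcal X_{D,D+2}$ is path connected and simply connected.*

**Theorem B (Dold [15]).** *Let $p$ be prime. There is no continuous equivariant map from an $s$-connected $\mathbb Z_p$-space to an $s$-dimensional sphere on which $\mathbb Z_p$ acts freely.*

Given an encoder $f$, define the *word*
$$u(x)\triangleq\big(f(x),f(Tx),\dots,f(T^{D-1}x)\big)\in[M]^D.$$
Two words $a,b$ are *compatible* if $a_i\ne a_j$, $b_i\ne b_j$ and $a_i\ne b_j$ for all $i\ne j$. The decoder enters our converse proofs only through the next lemma.

**Lemma 1.** *Suppose that a scheme has error probability $\epsilon$, and that $x,x'$ are $r$-correlated with $r\ge1-\sigma^2$. Then $u(x)$ and $u(x')$ are compatible with probability at least $1-2D\epsilon$.*

For $M=D+1$, let $\Gamma$ be the graph whose vertices are the words with distinct letters, two of them being adjacent if they differ in exactly one position. The shift $R$ is an automorphism of $\Gamma$. A *chain* is an integer combination of oriented edges $[a,b]=-[b,a]$. Its boundary is defined by linearity from $\partial[a,b]=b-a$, and its norm $\|\cdot\|$ is the sum of the absolute values of its coefficients.

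**Lemma 2.** *Let $M=D+1$.*

*(a) Compatible words are equal or adjacent vertices of $\Gamma$.*

*(b) $\Gamma$ has no cycle of length 3 or 4.*

*(c) If a chain $j$ satisfies $\partial j=R^{-1}a-a$ for some vertex $a$, then $\big\|\sum_{i=0}^{D-1}R^{-i}j\big\|\ge2D$.*

*Proof of Proposition 1.* Let $\mathcal X=\mathcal X_{D,D+2}$. Join some $a\in\mathcal X$ to $Ra$ by a path, and concatenate the images of this path under the powers of $R$. This gives a loop $\gamma$, defined on the complex unit circle, with $\gamma(\omega\zeta)=R\gamma(\zeta)$. By Theorem A there is a continuous $\Delta:\mathbb C\to\mathcal X$ with $\Delta(\zeta)=\gamma(\zeta/|\zeta|)$ for $|\zeta|\ge1$.

For $v=(\zeta_1,\zeta_2)$ put $q(v)\triangleq\zeta_1^D-\zeta_2^D$. Then $q(Uv)=\omega q(v)$. The zeros of $q$ in $\mathcal S$ form the disjoint compact sets
$$Z_j=\{v\in\mathcal S:\zeta_2=\omega^j\zeta_1\},\qquad j\in\mathbb Z_D,$$
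and $UZ_j=Z_{j+1}$. Let $V_j$ be the open neighborhood of $Z_j$ in $\mathcal S$ of a common radius, small enough that these neighborhoods are disjoint. Since $U$ is unitary, $UV_j=V_{j+1}$. By compactness there is $\eta>0$ with $|q|>\eta$ on $\mathcal S\setminus\bigcup_jV_j$. Define
$$H(v)\triangleq\begin{cases}\gamma\big(q(v)/|q(v)|\big),&|q(v)|>\eta,\\[2pt] R^j\Delta\big(\omega^{-j}q(v)/\eta\big),&v\in V_j.\end{cases}$$
These open sets cover $\mathcal S$, and the formulas agree on overlaps. Hence $H=(H_0,\dots,H_{D-1}):\mathcal S\to\mathcal X$ is continuous. Both formulas give $H(Uv)=RH(v)$.

Let $\kappa(v)$ be the index of the largest entry of the probability vector $H_0(v)$, taking the first in case of ties. Choose $\delta$ so that each entry of $H_0$ changes by less than $1/(D+2)$ between points at distance at most $\delta$. For $0<|\ell|<D$, the vector $H_0(U^\ell v)=H_{\ell\bmod D}(v)$ vanishes at $\kappa(v)$, because the supports are disjoint. If $|v'-U^\ell v|\le\delta$, the entry of $H_0(v')$ at $\kappa(v)$ is therefore below $1/(D+2)$, so it is not the largest. ∎

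For $D=2$ this construction is a form of the Hopf map. The use of a rotation of order $D^2$ comes from the theory of equivariant maps on projective and lens spaces [16, 17].

*Proof of Lemma 1.* Since $\rho^2\le r\le1$, the $3\times3$ matrix with unit diagonal and off-diagonal entries $r,\rho,\rho$ is positive semidefinite. We can therefore adjoin a white process $y$ that is $\rho$-correlated with both $x$ and $x'$. Each of $(T^ix,y)$ and $(T^ix',y)$ has the law of the two observations given $d=i$. The $D$ conditional error probabilities sum to $D\epsilon$. Thus, with probability at least $1-2D\epsilon$,
$$\hat d(f(T^ix),y)=\hat d(f(T^ix'),y)=i\quad\text{for all }i\in\mathcal D .$$
On this event, letters in different positions are different. ∎

*Proof of Lemma 2.* (a) If $b_i\ne a_i$, then $b_i$ is the unique letter missing from $a$. The letters of $b$ are distinct, so this happens for at most one $i$.

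(b) Label each edge by the position that it changes. Every vertex meets exactly one edge of each label. In a cycle, consecutive edges therefore have different labels. Also, every label that occurs must occur at least twice, since the changed letter has to be restored. This excludes triangles, and leaves only the pattern $i,j,i,j$ for a 4-cycle. Suppose that positions $i,j$ hold the letters $1,2$ and that $3$ is missing. The four moves give $(3,2),(3,1),(2,1),(2,3)$, so the walk does not close.

(c) Let $j^*=\sum_{i=0}^{D-1}R^{-i}j$. Then $\partial j^*=0$. Since $R$ shifts the labels cyclically, each orbit of edges consists of $D$ edges with different labels. Orient one edge in each orbit, and transport its orientation by $R$. The coefficient of $j^*$ on an edge is then the sum of the coefficients of $j$ over the orbit of that edge.

Let $\chi(b)\in\mathbb Z_D$ be the position of the smallest letter of a vertex $b$, so that $\chi(R^{-1}b)=\chi(b)+1$. The $\mathbb Z_D$-valued linear functional $\Lambda([b,b'])=\chi(b')-\chi(b)$ is constant on each oriented orbit. Hence $j^*=0$ would imply $\Lambda(j)=0$. But $\Lambda(j)=\chi(R^{-1}a)-\chi(a)=1$, so $j^*\neq0$.

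Being nonzero and without boundary, $j^*$ has a cycle of $\Gamma$ in its support. A cycle repeats a label, so it cannot lie in one orbit. The support thus contains two full orbits. ∎

### 4.2. Proof of Theorem 1: Upper Bounds

We may assume that $\sigma$ is small, since the remaining range is covered by enlarging $C$. Condition on $d$ and put $x'=T^dy$. The samples of $x-x'$ are i.i.d. centered Gaussian with variance $2(1-\rho)\le2\sigma^2$.

**The phase scheme.** Let $A=F(x)$ and $A'=\omega^dF(y)$. The variables $G(x)$ and $G(T^px)$ are i.i.d., so $\mathbb EA^2=0$ and $\mathbb E|A|^2=2$. Thus $A$ is a standard Gaussian vector in $\mathbb R^2$. By (2),
$$G(Ty)-\omega G(y)=\omega\sum_j(w_{j-1}-w_j)\omega^{-j}y[j]$$
has $L^2$ norm at most $\pi/p$. Hence $F(T^dy)-\omega^dF(y)$ has $L^2$ norm at most $2\pi D/p$. Also, $F(x)-F(x')$ has $L^2$ norm at most $2\sigma$. Therefore
$$\mathbb E|A-A'|^2\le C\sigma^2. \tag{9}$$
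Regress $A-A'$ on $A$, viewing both as real vectors. By (9), the regression matrix has norm at most $C\sigma$, and the residual $W$, which is independent of $A$, has $\mathbb E|W|^2\le C\sigma^2$. So
$$|A-A'|\le C\sigma|A|+|W|. \tag{10}$$

Let $M=D$. An error requires the segment from $A$ to $A'$ to meet a sector boundary. These boundaries lie on at most $D$ lines through the origin. Let $A_1,A_2$ be the coordinates of $A$ normal and parallel to one such line. Meeting the line requires $|A_1|\le|A-A'|$, and then (10) gives $|A_1|\le C(\sigma|A_2|+|W|)$. Since $A_1$ is standard normal and independent of $(A_2,W)$, this has probability at most $C\sigma$.

Let $M=D+1$. The angle between $A$ and $e^{2\pi\mathrm im/M}$ is at most $\pi/(D+1)$. The decoder is correct if the angle between $A'$ and that point is less than $\pi/D$. An error therefore forces
$$|A-A'|\ge|A|\sin\frac{\pi}{D(D+1)},$$
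and then (10) gives $|A|\le C|W|$. This has probability at most $C\,\mathbb E|W|^2\le C\sigma^2$.

**The two-clock scheme.** We first show that the state rotates. Fix a sign and omit it from the notation. If $a_n>0$, then $h_n=0$ and $g_n=1$, so (5) gives $\tau_n=\tau_{n-1}+1$. Consequently,
$$\big|a_ne^{\mathrm i\theta\tau_n}-e^{\mathrm i\theta}a_{n-1}e^{\mathrm i\theta\tau_{n-1}}\big|=|a_n-a_{n-1}|\le4/B.$$
The same holds trivially if $a_n=0$. Hence $|v_n-Uv_{n-1}|\le6/B$ almost surely. Since $v_0(x')=v_d(y)$,
$$|v_0(x')-U^dv_0(y)|\le6D/B\le\delta/4. \tag{11}$$

We claim that the decoder is correct whenever
$$|v_0(x)-v_0(x')|\le\delta/8. \tag{12}$$
Indeed, $U^dv_0(y)$ is then within $3\delta/8$ of $v_0(x)\in\kappa^{-1}(m)$. If the decoder chose $\ell\ne d$, some $v'\in\kappa^{-1}(m)$ would be within $\delta/2$ of $U^\ell v_0(y)$. Then $|v'-U^{\ell-d}v_0(x)|\le\delta$, contrary to Proposition 1.

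It remains to bound the probability that (12) fails. The sum $\sum_{j<t}g^\pm_{-j}$ has mean $-t$. It depends on $t+B-1$ independent samples, each of which can change it by at most a constant. By McDiarmid's inequality, it is nonnegative with probability at most $e^{-ct}$. Summing over $t>L$,
$$\mathbb P\big(\text{the supremum defining }\tau_0^\pm\text{ is not attained at some }t\le L\big)\le Ce^{-cL}. \tag{13}$$

Suppose that all four suprema, for $x$ and for $x'$, are attained at some $t\le L$. Then
$$|\tau_0^\pm(x)-\tau_0^\pm(x')|\le\sum_{j<L}|g^\pm_{-j}(x)-g^\pm_{-j}(x')|.$$
Both $g_n^\pm$ and $a_n^\pm$ are Lipschitz functions of $B$ samples, and $a_n^\pm\le3$. Hence, with $C_1$ depending only on $D$,
$$|v_0(x)-v_0(x')|\le C_1S,\qquad S\triangleq\sum_{j=0}^{L+B-1}\big|x[-j]-x'[-j]\big|.$$
Since $\mathbb E\exp(|x[0]-x'[0]|/\sigma)\le2e$, the Chernoff bound gives $\mathbb P(S>4\sigma(L+B))\le e^{-L}$. Take $L=\lfloor\delta/(32C_1\sigma)\rfloor-B$. Then (12) fails with probability at most $Ce^{-c/\sigma}$, which proves the upper bound in (8).

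Finally, by (13), the version with window $N$ computes the same states $v_0(x)$ and $v_0(y)$, except with probability $Ce^{-cN}$. ∎

### 4.3. Proof of Theorem 1: Lower Bounds

Fix a scheme with error probability $\epsilon$. In each case we build a finite family of jointly Gaussian white signals, and show that the constraints of Lemma 1 cannot all hold on it. For a probability vector $a$ on $n$ points, write $\hat a=a/|a|$, where $|\cdot|$ is the Euclidean norm. From $|\hat a-\hat b|\le2|a-b|/|a|$ and $|a|^2\ge1/n$ we get
$$\langle\hat a,\hat b\rangle\ge1-2n|a-b|^2. \tag{14}$$

Let $K=\lceil4/\sigma\rceil$. Given three independent white processes $x_1,x_2,x_3$, their *grid* consists of the white processes $\sum_i\hat a(i)x_i$, where $a$ ranges over the probability vectors on three points with entries in $\mathbb Z/K$. These vectors divide a triangle into $K^2$ small triangles. Neighboring vectors have $|a-b|^2=2/K^2$. By (14), the corresponding processes are $r$-correlated with $r\ge1-12/K^2\ge1-\sigma^2$, so Lemma 1 applies to them. The side of the grid from $x_1$ to $x_2$ depends only on these two processes. We call it their *path*, and it has $K$ steps.

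**The case $M=D$.** Here compatible words are equal. Applying Lemma 1 along the path between independent $x$ and $x'$ gives $\mathbb P(f(x)\ne f(x'))\le2DK\epsilon$. The same bound holds for the pair $Tx,x'$. On the other hand, Lemma 1 with $r=1$ gives $\mathbb P(f(x)=f(Tx))\le2D\epsilon$. One of these three events always occurs. Hence $2D(2K+1)\epsilon\ge1$, and $\epsilon\ge c\sigma$.

**The case $M=D+1$.** We construct an approximate height function, and show that it must drift in time although it is bounded. Height functions play a related role for 3-colorings of $\mathbb Z^2$ in [10].

Set $[a,b]=0$ when $a,b$ are not adjacent vertices of $\Gamma$. If $x^{(0)},\dots,x^{(K)}$ is the path from $x$ to $x'$, define
$$I(x,x')\triangleq\sum_{t=0}^{K-1}\big[u(x^{(t)}),u(x^{(t+1)})\big],\qquad \alpha(x)\triangleq\big[u(x),R^{-1}u(Tx)\big].$$
Then $\|I\|\le K$ and $\|\alpha\|\le1$. The words $u(x)$ and $R^{-1}u(Tx)$ can differ only in position $0$, so they are equal or adjacent whenever both are vertices. By Lemma 2(b), a closed walk in $\Gamma$ of at most four steps, with pauses allowed, has zero chain.

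*Step 1: a height function.* Let $o,x,x'$ be independent and white. Except with probability $CK^2\epsilon$, all neighbors in their grid have compatible words. By Lemma 2(a), each small triangle is then a closed walk and has zero chain. Summing over the triangles gives $I(x,x')=I(o,x')-I(o,x)$.

Fix a realization of $o$ for which the conditional probability of the exceptional event is at most $CK^2\epsilon$, and put $\psi(x)\triangleq I(o,x)$. Except with that probability, $u(o)$ and $u(x)$ are vertices, and
$$\partial\psi(x)=u(x)-u(o),\qquad I(x,x')=\psi(x')-\psi(x). \tag{15}$$

*Step 2: transport in time.* The path from $Tx$ to $Tx'$ is the image under $T$ of the path from $x$ to $x'$. Except with probability $CK\epsilon$, consecutive words on both paths are compatible. Each quadruple
$$u(x^{(t)}),\quad u(x^{(t+1)}),\quad R^{-1}u(Tx^{(t+1)}),\quad R^{-1}u(Tx^{(t)})$$
is then a closed walk and has zero chain. Summing over $t$ gives
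$$R^{-1}I(Tx,Tx')=I(x,x')+\alpha(x')-\alpha(x).$$
Let $\alpha_n(x)\triangleq\sum_{i=0}^{n-1}R^{-i}\alpha(T^ix)$. Apply the last identity to the pairs $(T^ix,T^ix')$ for $0\le i<n$. Except with probability $CnK\epsilon$, we obtain
$$R^{-n}I(T^nx,T^nx')=I(x,x')+\alpha_n(x')-\alpha_n(x). \tag{16}$$

*Step 3: the drift.* Define
$$J_n(x)\triangleq\psi(x)+\alpha_n(x)-R^{-n}\psi(T^nx).$$
For every $x$,
$$\|J_n(x)\|\le2K+n,\qquad J_{n+1}(x)=J_n(x)+R^{-n}J_1(T^nx). \tag{17}$$
Use (15) for $(x,x')$ and for $(T^nx,T^nx')$, together with (16). For each $n\le3KD$, this gives $J_n(x)=J_n(x')$ except with probability $CK^2\epsilon$.

Suppose that $K^2\epsilon$ is below a constant so small that this probability and the one in (15) are less than $1/4$. Since $x$ and $x'$ are i.i.d., for each $n\le 3KD$ there is a deterministic chain $j_n$ with $\mathbb P(J_n(x)=j_n)>3/4$. Any three events of probability above $3/4$ intersect. Thus (17) yields $j_{n+1}=j_n+R^{-n}j_1$, and so
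$$j_{3KD}=3K\sum_{i=0}^{D-1}R^{-i}j_1 .$$
Likewise, there is an $x$ with $J_1(x)=j_1$ for which $u(o),u(x),u(Tx)$ are vertices and the boundary formula in (15) holds at both $x$ and $Tx$. Taking the boundary of $J_1(x)$ gives $\partial j_1=R^{-1}u(o)-u(o)$.

Lemma 2(c) now gives $\|j_{3KD}\|\ge6KD$, whereas (17) gives $\|j_{3KD}\|\le2K+3KD$. This is a contradiction. Hence $\epsilon\ge c/K^2\ge c\sigma^2$.

**General $M$.** Averaging over a random copy of a graph that cannot be colored is the method of [11] in the noiseless setting. Indexing Gaussian vectors by unit vectors is familiar from dimension reduction [18]. Here we need a family on which the time shift acts, up to white noise, as a symmetry of prime order about $1/\sigma$.

Choose a prime $p\in[4/\sigma,8/\sigma]$, and let $w_j$ be the corresponding taper. Put $n=(M+1)p$, $Q=np$ and $\mathcal X=\mathcal X_{p,n}$. Components of points of $\mathcal X$ are indexed modulo $p$.

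*Step 1: a net.* Let $\mathcal A$ be the set of points of $\mathcal X$ whose entries are all multiples of $1/Q$. It is $R$-invariant. Each $i\in[n]$ belongs to at most one support, so $|\mathcal A|\le(pQ+1)^n$. For $a\in\mathcal A$ and $t\in\mathcal X$, set
$$\beta_a(t)\triangleq\big(1/Q-\|t-a\|_\infty\big)_+,$$
and call $a$ *active at $t$* if $\beta_a(t)>0$. In that case $\operatorname{supp}a_j\subseteq\operatorname{supp}t_j$ for all $j$, because nonzero entries of $a$ are at least $1/Q$.

Every $t$ has an active point. To obtain one, round each entry that is not a multiple of $1/Q$ up or down, keeping the sum of each $t_j$ equal to one. Call $a,b\in\mathcal A$ *close* if they are active at a common point.

*Step 2: the signals.* Let $\xi_1,\dots,\xi_n$ be independent white processes. For $a\in\mathcal A$ define
$$x_a\triangleq\sum_{j=1}^{p}w_j\sum_{i=1}^n\hat a_j(i)\,T^{-j}\xi_i .$$
Since $w_0=w_p=0$,
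$$T^{-1}x_{Rb}=\sum_{j=1}^{p}w_{j-1}\sum_{i=1}^n\hat b_j(i)\,T^{-j}\xi_i .$$
Let $a,b$ be active at $t$. In both sums, $\xi_i$ can occur only with the shift $T^{-j}$ for which $i\in\operatorname{supp}t_j$. The two sums are therefore combinations of the same independent white processes, with coefficient vectors of unit norm. Hence they are $r$-correlated, with
$$r=\sum_jw_jw_{j-1}\langle\hat a_j,\hat b_j\rangle\ge\cos\frac\pi p\cdot\Big(1-\frac{8n^2}{Q^2}\Big)\ge1-\frac{13}{p^2}\ge1-\sigma^2 .$$
Here we used (2), (14) and $|a_j-b_j|^2\le4n/Q^2$. Now $f(x_a)$ is in position $0$ of $u(x_a)$, and $f(x_{Rb})$ is in position $1$ of $u(T^{-1}x_{Rb})$. Lemma 1 gives
$$\mathbb P\big(f(x_a)=f(x_{Rb})\big)\le2D\epsilon\quad\text{for all close }a,b. \tag{18}$$

*Step 3: some close pair always collides.* Fix any realization of $\xi_1,\dots,\xi_n$. With $e_1,\dots,e_M$ the standard basis of $\mathbb R^M$, define
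$$\Phi(t)\triangleq\sum_{a\in\mathcal A}\beta_a(t)\,e_{f(x_a)} .$$
This is a continuous function on $\mathcal X$, and its values are nonzero vectors with nonnegative entries.

Suppose that $(\Phi(t),\Phi(Rt),\dots,\Phi(R^{p-1}t))$ never lies on the diagonal of $(\mathbb R^M)^p$. Project it onto the orthogonal complement of the diagonal and normalize. This gives an equivariant map from $\mathcal X$ to a sphere of dimension $M(p-1)-1$, on which the cyclic shift acts freely because $p$ is prime. By Theorem A, $\mathcal X$ is $(Mp-1)$-connected, so this contradicts Theorem B.

Hence $\Phi(t)=\Phi(Rt)$ for some $t$. The points active at $Rt$ are exactly the $Rb$ with $b$ active at $t$. A positive coordinate of $\Phi(t)$ thus provides close $a,b$ with $f(x_a)=f(x_{Rb})$.

A union bound over (18) now gives $1\le2D\epsilon|\mathcal A|^2$. Therefore
$$\epsilon\ge\frac1{2D}\big((M+1)p^3+1\big)^{-2(M+1)p}.$$
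Since $p\le8\sqrt{1+\mathrm{SNR}}$, this proves the lower bound in (8). ∎

### 4.4. Proof of Corollary 2

For large SNR, (7) forces $M=2^{k^*}\ge D+2$. Then (8) gives $CM\log(M\,\mathrm{SNR})\ge\lambda\sqrt{\mathrm{SNR}}$, which is the lower bound.

For the upper bound, run the phase scheme with $D+1$ sectors on $L$ disjoint windows, giving pairs $(A_i,A_i')$ for $i\in[L]$. The encoder sends the index $i$ that maximizes $|A_i|$, together with the sector of $A_i$. By Section 4.2, an error implies $\max_i|A_i|\le C\max_i|A_i-A'_i|$. The $A_i$ are independent, with $\mathbb P(|A_i|\ge b)=e^{-b^2/2}$. By (9) and the Gaussian tail bound, for any $b>0$ the error probability is at most
$$\exp\big(-Le^{-b^2/2}\big)+4L\,e^{-cb^2/\sigma^2}.$$
Choose $b$ with $cb^2=2\lambda$, and then $L=\lceil2\lambda e^{b^2/2}\,\mathrm{SNR}\rceil$. For large SNR the bound is below $e^{-\lambda\,\mathrm{SNR}}$, and the number of messages is $(D+1)L=O(\mathrm{SNR})$. ∎

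## 5. Concluding Remarks

In the white Gaussian model, the error floor of extremum encoding can be removed as soon as there are as many messages as delays. The first spare message squares the order of the optimal error probability, and the second makes it stretched exponential. No further fixed number of messages changes the power $1/2$ of the SNR in the exponent.

Two gaps remain. For fixed $M\ge D+2$, we have placed $\log(1/\epsilon_M^*)$ between constant multiples of $\sqrt{\mathrm{SNR}}$ and $\sqrt{\mathrm{SNR}}\log\mathrm{SNR}$. The logarithm comes from the size of the net $\mathcal A$, and we do not know whether it can be removed. The leading constant in Corollary 2 is also undetermined, lying between $1/2$ and $1$. Finally, our results concern the high-SNR limit, and it would be useful to find a version of the two-clock scheme that performs well at moderate SNR.

## References

[1] A. Weiss, Y. Kochman, and G. W. Wornell, "A joint data compression and time-delay estimation method for distributed systems via extremum encoding," in *Proc. ICASSP*, 2024. arXiv:2404.09244.

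[2] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.

[3] A. Weiss, Y. Kochman, and G. W. Wornell, "Joint data compression and time-delay estimation for distributed systems via extremum encoding," *IEEE Trans. Signal Process.*, vol. 73, 2025.

[4] A. Weiss, Y. Kochman, and G. W. Wornell, "Extremum encoding for joint baseband signal compression and time-delay estimation for distributed systems," in *Proc. ICASSP*, 2025. arXiv:2412.18334.

[5] A. Weiss and A. Lancho, "Extremum-based joint compression and detection for distributed sensing," arXiv:2603.27733, 2026.

[6] A. Weiss, "Joint extremum compression and detection of a time-delayed signal for distributed sensing," arXiv:2607.10874, 2026.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

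[8] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

[9] E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, and O. Klein, "Locality-preserving hashing for shifts with connections to cryptography," arXiv:2201.03041, 2022.

[10] A. E. Holroyd, O. Schramm, and D. B. Wilson, "Finitary coloring," *Ann. Probab.*, vol. 45, 2017. arXiv:1412.2725.

[11] N. Alon and O. N. Feldheim, "A note on general sliding window processes," *Electron. Commun. Probab.*, vol. 19, 2014. arXiv:1402.1975.

[12] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[13] I. Bárány, S. B. Shlosman, and A. Szűcs, "On a topological generalization of a theorem of Tverberg," *J. London Math. Soc. (2)*, vol. 23, 1981.

[14] E. Babson and D. N. Kozlov, "Complexes of graph homomorphisms," *Israel J. Math.*, vol. 152, 2006.

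[15] A. Dold, "Simple proofs of some Borsuk–Ulam results," *Contemp. Math.*, vol. 19, 1983.

[16] S. Stolz, "The level of real projective spaces," *Comment. Math. Helv.*, vol. 64, 1989.

[17] D. M. Meyer, "$\mathbb Z/p$-equivariant maps between lens spaces and spheres," *Math. Ann.*, vol. 312, 1998.

[18] B. Ghazi, P. Kamath, and P. Raghavendra, "Dimension reduction for polynomials over Gaussian space and applications," in *Proc. CCC*, 2018.
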